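# A Single Interval Recurrence for Truck Platoon Formation with Affine Traveling Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouchery, Hezarkhani and Stauffer showed that $n$ trucks on a common path can be grouped optimally into platoons in time $O(n^5)$ when the joint traveling cost is affine and platoon sizes are unrestricted. Their dynamic program has two tables with three indices each. We give a simpler proof that uses one table with two indices. The idea is to charge the waiting time of a truck in installments, so that a subproblem need not record which trucks have already been assigned. The recurrence takes time $O(n^4)$ as written and $O(n^3)$ after a standard speed-up. The same argument yields the two original recurrences. We also give short proofs, by classical arguments, of their theorems on equal distances and on the core of the consecutive platooning game.

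KEYWORDS: Platooning, Dynamic Programming, Lot-Sizing, Cost Sharing.

## 1 Introduction

Trucks that travel together save fuel, but they must wait for one another to do so. Bouchery, Hezarkhani and Stauffer (2022), hereafter BHS, study this trade-off for trucks that join a highway at different points and share a destination. An optimal platoon need not consist of trucks with consecutive earliest arrival times. A truck with a long journey may let several short-distance platoons go by while it waits for a better partner.

The main algorithmic result of BHS, their Theorem 2, overcomes this difficulty for affine traveling costs. Its subproblems are described by a time window and a distance threshold. The threshold is there because the long-distance trucks that wait until the end of the window are assigned at once, and must then be excluded from all smaller subproblems.

In this article, we leave those trucks in the subproblems. Suppose that a window is split at time $c$ and that a truck waits past $c$ until time $b$. The left subproblem charges its wait up to $c$, and the split charges its wait from $c$ to $b$. The threshold then disappears, and correctness comes down to joining two schedules and cutting one.

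## 2 Literature Review and Contributions

Our work relates to three streams of literature: lot-sizing, aggregation on a line, and games with consecutive coalitions.

The basic recurrence for consecutive batches is due to Wagner and Whitin (1958), and Wagelmans et al. (1992) accelerate it with convex envelopes. Love (1972) treats a related model of facilities in series with nested schedules. His algorithm is linear in the number of facilities and cubic in the number of periods.

With affine costs, platoon formation is the offline problem of aggregating messages on a line with linear waiting costs. Bienkowski et al. (2013) had already shown that this problem is polynomial. Lu (2026) studies the variant with deadlines in place of waiting costs. He obtains a two-index recurrence in time $O(n^3)$ by splitting at the service of a farthest request. In that variant, every request whose time window contains the split is served there at no extra cost, so no truck has to wait past a split.

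Curiel et al. (1994) show that marginal vectors along the order of the players lie in the core of component additive games. Demange (2004) develops this construction for hierarchies.

We make two contributions. First, we prove the affine case with a single recurrence on time windows, and we recover the full statement of BHS from the same argument. Table 1 compares the two dynamic programs. Second, we lower the running time to $O(n^3)$, which answers the question of BHS about a faster algorithm for this case.

| | BHS | This article |
|---|---|---|
| Recurrences | 2 | 1 |
| State | time window and distance threshold | time window |
| Number of states | $O(n^3)$ | $O(n^2)$ |
| Time | $O(n^5)$ | $O(n^4)$ directly, $O(n^3)$ with envelopes |

Table 1: The two dynamic programs for affine costs

Splitting at a longest platoon is not our idea: it underlies the recurrences of BHS and of Lu. We also recall from programming-contest folklore, without a source to cite, the trick of splitting at a maximum without passing it down as a bound, and its combination with lower envelopes. What we add is the charging of waiting time in installments, which makes that trick apply here. We have not seen the resulting recurrence elsewhere, although we know the algorithm of Bienkowski et al. only from later descriptions.

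We also prove the other two theorems of BHS, and we keep their numbering. We claim no novelty for those two arguments. One is a standard exchange, and the other is the marginal-vector argument cited above.

## 3 Model Formulation

Let $N=\{1,\dots,n\}$ be the set of trucks. Truck $i$ starts at distance $d_i>0$ from the destination and can arrive there at time $t_i$ at the earliest. We number the trucks so that $t_1\le\dots\le t_n$. Waiting costs $p\ge0$ per truck and unit of time. A group of $k$ trucks pays $f_k$ per unit of distance, where $f$ is non-negative and non-decreasing.

Consider a non-empty set $S\subseteq N$ with distances $d_{(1)}\ge\dots\ge d_{(|S|)}$, and put $d_{(|S|+1)}=0$. As a platoon, $S$ arrives at time $A_S=\max_{i\in S}t_i$ and costs

$$Z_S=\sum_{k=1}^{|S|}\big(d_{(k)}-d_{(k+1)}\big)f_k+p\sum_{i\in S}(A_S-t_i).\tag{1}$$

**Problem 1.** *Find a partition of $N$ into platoons of minimum total cost.*

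The costs are *affine* if $f_k=K+\alpha k$ for all $k\ge1$, with $K,\alpha\ge0$. The first sum in (1) is then $K\max_{i\in S}d_i+\alpha\sum_{i\in S}d_i$. The terms in $\alpha$ add up to the same constant for every partition. Like BHS, we therefore take $\alpha=0$ in the affine case.

Running times count arithmetic operations and comparisons. The proofs are collected in Appendix A.

### 3.1 Slots and windows

Assume affine costs. Let $t'_1<\dots<t'_I$ be the distinct earliest arrival times, and call their indices *slots*. Let $e_i$ be the slot with $t'_{e_i}=t_i$. Let $d'_1<\dots<d'_J$ be the distinct distances, and put $d'_0=0$. We measure time in cost units and add one artificial slot:

$$\tau_c=p\,t'_c\quad(1\le c\le I),\qquad \tau_{I+1}=\tau_I+Kd'_J.$$

**Definition 1 (Window).** *For $0\le a<b\le I+1$, the window $(a,b]$ contains the trucks $N(a,b)=\{i:a<e_i\le b\}$. A schedule of the window gives each of them a slot $s_i$ with $e_i\le s_i\le b$. The reach $h_c$ of slot $c$ is the largest distance of a truck in that slot, or $0$ if the slot is empty. The cost of the schedule is*

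$$\sum_{i\in N(a,b)}(\tau_{s_i}-\tau_{e_i})+K\sum_{a<c<b}h_c,\tag{2}$$

*and $V(a,b)$ denotes the minimum cost.*

Thus travel in the last slot of a window is free. Adding $Kh_b$ to (2) gives the *full cost* of the schedule.

**Observation 1.** *For $b\le I$, the optimal value of Problem 1 on any subset of $N(a,b)$ is the minimum full cost of scheduling that subset in $(a,b]$. The optimal value on $N$ is $V(0,I+1)$.*

## 4 Optimization Problem

We first treat consecutive platoons, which are needed in Section 5. We then state the main result and relate it to the original formulation.

### 4.1 Consecutive platoons

Here $f$ need not be affine. An *interval* is a set of trucks $\{i+1,\dots,j\}$. Let $ZIO(j)$ be the least cost of a partition of $\{1,\dots,j\}$ into intervals. The name refers to zero-inventory ordering. Choosing the last interval gives

$$ZIO(0)=0,\qquad ZIO(j)=\min_{0\le i<j}\big\{ZIO(i)+Z_{\{i+1,\dots,j\}}\big\}.\tag{3}$$

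**Theorem 1.** *If all distances are equal, the optimal value of Problem 1 is $ZIO(n)$.*

### 4.2 A single recurrence for affine costs

Let $m(a,c,h)$ be the number of trucks $i\in N(a,c)$ with $d_i>h$.

**Theorem 2.** *Assume affine costs. Then $V(a,a+1)=0$ and, for $b\ge a+2$,*

$$V(a,b)=\min_{\substack{a<c<b\\ h\in\{d'_0,\dots,d'_J\}}}\Big\{V(a,c)+V(c,b)+Kh+(\tau_b-\tau_c)\,m(a,c,h)\Big\}.\tag{4}$$

*Hence Problem 1 can be solved in time $O(n^4)$ and space $O(n^2)$.*

In words, a platoon of reach $h$ runs in slot $c$, and the trucks of $N(a,c)$ that start farther away wait on from $c$ to $b$. Neither subproblem depends on $h$. A term of (4) may overcharge a truck that has already left before slot $c$. This does no harm, because every term is an upper bound on $V(a,b)$ and at least one term is exact.

Theorem 2 already improves on the bound of BHS. Since $h$ does not enter the subproblems, the minimization over $h$ can also be done separately, which saves another factor of $n$.

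**Lemma 1.** *Recurrence (4) can be evaluated in time $O(n^3)$ and space $O(n^2)$.*

**Example 1.** *Let $K=p=1$, $t=(0,1,2)$ and $d=(10,0.5,10)$, so that $\tau_4=12$. Recurrence (4) gives $V(0,2)=1$. It gives $V(0,3)=1+0+0.5+1=2.5$ with $(c,h)=(2,0.5)$, and $V(0,4)=2.5+0+10+0=12.5$ with $(c,h)=(3,10)$. The optimal platoons are $\{1,3\}$ and $\{2\}$, whereas $ZIO(3)=13$. Truck 1 pays its first unit of waiting in $V(0,2)$ and its second at the split of $(0,3]$.* △

### 4.3 The recurrences of BHS

Theorem 2 of BHS also asserts two specific recurrences. Our algorithm does not need them, but we derive them so that the whole original statement is covered.

For $0\le a<b\le I$ and $0\le j\le J$, let $T(a,b,j)=\{i\in N(a,b):d_i\le d'_j\}$. Let $V_j(a,b)$ be the minimum of (2) when only these trucks are present. The two tables of BHS are as follows.

- $OPT^R(a,b,j)$ is the optimal value of Problem 1 on $T(a,b,j)$.
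- $OPT^L(a,b,j)$ is the optimal value on the same trucks when a platoon from distance $d'_j$ is imposed, and paid for, in slot $b$. That is, $OPT^L(a,b,j)=Kd'_j+V_j(a,b)$.

Both vanish when $j=0$, and both are set to $0$ when $a=b$.

**Corollary 1.** *Assume affine costs, and fix $0\le a<b\le I$ and $1\le j\le J$. Let $d'_{j^*}$ be the largest distance in $T(a,b,j)$, with $j^*=0$ if this set is empty. For $0\le l\le j$, put*

$$w_l=\sum_{i\in T(a,b,j)\setminus T(a,b,l)}(\tau_b-\tau_{e_i}).$$

*Then*

$$OPT^L(a,b,j)=\min_{(c,l)}\big\{K(d'_j-d'_l)+w_l+OPT^L(a,c,l)+OPT^L(c,b,l)\big\},\tag{5}$$

$$OPT^R(a,b,j)=\min_{a<c\le b}\big\{OPT^L(a,c,j^*)+OPT^R(c,b,j^*)\big\}.\tag{6}$$

*The minimum in (5) runs over the pairs with $a<c<b$ and $0<l\le j$, together with $(c,l)=(a,0)$. Moreover, $OPT^R(0,I,J)$ can be computed in time $O(n^3)$.*

## 5 Cost Sharing in the Consecutive Game

We return to general $f$. In the *consecutive platooning game* $(N,H)$, a coalition $S$ pays the least cost $H(S)$ of a partition of $S$ into intervals. Equivalently, each maximal interval of $S$ uses its best ZIO solution. A vector $\varphi\in\mathbb R^N$ is in the *core* if $\sum_{i\in N}\varphi_i=H(N)$ and $\sum_{i\in S}\varphi_i\le H(S)$ for all $S\subseteq N$.

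**Theorem 3.** *The allocation $\varphi_i=ZIO(i)-ZIO(i-1)$, $i\in N$, belongs to the core of $(N,H)$. It can be computed with $O(n^2)$ operations and evaluations of interval costs $Z_{\{i+1,\dots,j\}}$.*

BHS read their quadratic bound directly from (3), which likewise treats an interval cost as one step. Tabulating these costs from the raw data by the direct method takes time $O(n^2)$ for affine costs or equal distances, and $O(n^3)$ in general.

## 6 Conclusions

With affine costs, platoon formation reduces to one recurrence on time windows. The proof uses two facts: the relevant traveling cost of a platoon depends only on its farthest truck, and a wait can be divided at any intermediate slot. The first fact fails when platoon sizes are limited. Our argument therefore does not settle that case, nor the complexity of Problem 1 for general $f$. Both questions were raised by BHS.

## Appendix A: Proofs

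**Proof of Observation 1.** Given a partition, put each platoon $S$ in the slot of time $A_S$. Platoons that share a slot pay only for the largest of their distances, so the full cost is at most the cost of the partition. Conversely, the non-empty slots of a schedule form a partition whose platoons arrive no later than scheduled. Its cost is therefore at most the full cost.

Now consider a schedule of $(0,I+1]$. If slot $I+1$ is used, moving its trucks to slot $I$ saves at least $Kd'_J$ in waiting and adds at most $Kd'_J$ in travel. So some optimal schedule leaves slot $I+1$ empty. Such schedules are exactly the schedules of $(0,I]$, counted at full cost. ∎

**Proof of Theorem 1.** Let $d$ be the common distance. List the platoons of an optimal partition by arrival time, $A_1\le\dots\le A_q$, and let $n_1,\dots,n_q$ be their sizes. The total cost is

$$\sum_{r=1}^q\big(d\,f_{n_r}+p\,n_rA_r\big)-p\sum_{i\in N}t_i.$$

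Refill the platoons with trucks $1,\dots,n$ in this order, keeping their sizes. The first $r$ original platoons contain $n_1+\dots+n_r$ trucks with $t_i\le A_r$, so $t_{n_1+\dots+n_r}\le A_r$. Hence no platoon arrives later than before, and this partition into intervals is optimal too. ∎

**Proof of Theorem 2.** In a window with one slot, nobody waits and travel is free, so $V(a,a+1)=0$. Let $b\ge a+2$.

*Joining ($\le$).* Fix $c$ and $h$, and place optimal schedules of $(a,c]$ and $(c,b]$ side by side. Among the trucks in slot $c$, move those with $d_i>h$ to the free slot $b$. This adds at most $(\tau_b-\tau_c)\,m(a,c,h)$ in waiting. Slot $c$, which must now be paid for, costs at most $Kh$.

*Cutting ($\ge$).* In an optimal schedule of $(a,b]$, let $c$ have the largest reach among the slots $a+1,\dots,b-1$, and put $h=h_c$. Every truck with $d_i>h$ is then in slot $b$. *Cut at $c$*, that is, move to slot $c$ every truck of $N(a,c)$ that is scheduled after $c$. This leaves a schedule of $(a,c]$, in which slot $c$ is free, and a schedule of $(c,b]$. We save $Kh$ in travel, and $\tau_b-\tau_c$ in waiting for each of the $m(a,c,h)$ trucks of $N(a,c)$ with $d_i>h$. No wait and no reach of a paid slot increases. Hence

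$$V(a,c)+V(c,b)\le V(a,b)-Kh-(\tau_b-\tau_c)\,m(a,c,h),$$

which proves (4).

*Running time.* Tabulate the $O(n^2)$ counts $m(0,c,h)$, with $m(0,0,h)=0$. Then $m(a,c,h)=m(0,c,h)-m(0,a,h)$ takes constant time. There are $O(n^2)$ windows, each with $O(n^2)$ terms that involve only shorter windows. An optimal schedule is obtained by performing the $I$ joins given by the stored minimizers, in time $O(n)$ each. Observation 1 turns it into an optimal partition. ∎

**Proof of Lemma 1.** Fix $a<c\le I$. The minimum over $h$ of the last two terms of (4) is $g(\tau_b-\tau_c)$, where

$$g(\lambda)=\min_{0\le j\le J}\big\{Kd'_j+\lambda\,m(a,c,d'_j)\big\}.$$

This is the lower envelope of $J+1$ lines listed by non-increasing slope. Such an envelope is built in time $O(J)$ by the usual stack scan, the dual form of the scan of Andrew (1979). Keep only the lowest line of each slope and push the lines in order. Before each push, pop the top line for as long as it has a predecessor and is nowhere strictly below both that predecessor and the new line. Each line is pushed once and popped at most once. The arguments $\tau_b-\tau_c$ are non-decreasing in $b$, so one pass along the envelope evaluates them all in time $O(I+J)$.

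Initialize $V$ to $0$ on windows with one slot and to $+\infty$ elsewhere. Process $a=I-1,\dots,0$ and, for each $a$, process $c=a+1,\dots,I$. At the pair $(a,c)$, set

$$V(a,b)\leftarrow\min\big\{V(a,b),\ V(a,c)+V(c,b)+g(\tau_b-\tau_c)\big\}\qquad\text{for all }b>c.$$

At that moment $V(c,b)$ is final because $c>a$, and $V(a,c)$ is final because all its split points precede $c$. The total time is $O(I^2(I+J))=O(n^3)$, and only one envelope is stored at a time. ∎

**Proof of Corollary 1.** Subtract $Kd'_j$ from both sides of (5). The claim becomes that $V_j(a,b)$ is the least of $w_0$ and the numbers

$$w_l+Kd'_l+V_l(a,c)+V_l(c,b),\qquad a<c<b,\quad 0<l\le j.\tag{7}$$

Putting every truck in slot $b$ costs $w_0$. Putting the trucks farther than $d'_l$ in slot $b$, and joining optimal schedules of the others at $c$, costs at most (7).

Conversely, take an optimal schedule. If it uses only slot $b$, it costs $w_0$. Otherwise choose $c$ and $h=d'_l>0$ as in the cutting step. The trucks farther than $d'_l$ are all in slot $b$ and contribute $w_l$. Deleting them and cutting at $c$ shows that the schedule costs at least (7). This proves (5).

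Both sides of (6) vanish if $j^*=0$, so let $j^*>0$. By Observation 1, we may work with full costs. For any $c$, placing optimal schedules of the two parts side by side has full cost at most the corresponding term of (6). Conversely, take an optimal schedule and let $c$ be the slot of a farthest truck. Cutting at $c$ leaves the reach of that slot equal to $d'_{j^*}$ and increases no other cost. The left part then costs at least $Kd'_{j^*}+V_{j^*}(a,c)=OPT^L(a,c,j^*)$, and the right part costs at least $OPT^R(c,b,j^*)$. This proves (6).

Finally, $OPT^R(0,I,J)=V(0,I+1)$ by Observation 1, so Lemma 1 gives the running time. ∎

**Proof of Theorem 3.** By telescoping and (3), every interval satisfies

$$\varphi_{i+1}+\dots+\varphi_j=ZIO(j)-ZIO(i)\le Z_{\{i+1,\dots,j\}}.$$

Summing over a cheapest partition of $S$ into intervals gives $\sum_{i\in S}\varphi_i\le H(S)$. Also $\sum_{i\in N}\varphi_i=ZIO(n)=H(N)$. Recurrence (3) has $O(n^2)$ terms in all, and it yields every $ZIO(i)$. ∎
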